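# How Inefficient Can Information-Theoretic Experimental Design Be?

Claude

*Autonomous unpublished manuscript*

**In smooth parametric models, choosing each stimulus to maximize the expected information gain is asymptotically at least as efficient as nonadaptive sampling. We determine how much of this guarantee survives without smoothness. Efficiency is the ratio of the numbers of trials that yield equal mutual information. Against any nonadaptive design whose information tends to infinity, the upper limit of the efficiency of information maximization is at least $1/e$. If that information grows regularly with exponent $\alpha\in[0,1)$, the lower limit is at least $(1-\alpha)^{(1-\alpha)/\alpha}$, read as $1/e$ at $\alpha=0$. Without regular growth the lower limit can be zero. Each constant is attained in a compact, identifiable model with Lipschitz log likelihood in which i.i.d. sampling is asymptotically optimal. For a gaussian signal with a power law spectrum, observed in white noise, we find the exact worst case over all sets of additional stimuli; for Brownian motion it is $8/\pi^2$. A loss already occurs with one location parameter and two stimuli.**

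## 1 Introduction

An experimenter who may choose each stimulus after seeing the earlier responses has more options than one who must fix all stimuli in advance. A popular way to use this freedom is to present the stimulus whose response is expected to be most informative (Lindley, 1956). Can this rule collect information more slowly than a design that ignores the responses? If so, how many more trials can it need?

We work in the setting of Paninski (2005). A parameter $\theta\in\Theta$ has prior $p_0$. A stimulus $x\in X$ evokes a response with law $p(y|x,\theta)$, independently of the past given $x$ and $\theta$. The *gain* of $x$ is the mutual information between $\theta$ and this response under the current posterior. The *infomax* strategy always presents a stimulus of maximal gain. Let $I_N$ be the mutual information, in nats, between $\theta$ and its first $N$ trials. We assume that the maximal gain is attained and that $I_N$ is finite. Ties may be broken by any measurable rule.

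A *benchmark* specifies, for each $m$, a list of $m$ stimuli chosen in advance, possibly at random. It might sample i.i.d. from some $p(x)$, or use the best batch of each size. Let $J_m$ be the information it collects, with $J_0=0$. We assume throughout that $J_m\to\infty$. The efficiency of infomax is

$$
\operatorname{eff}(N)=\frac{m_N}{N},\qquad m_N=\max\{m:J_m\le I_N\}. \tag{1.1}
$$

This extends the usual asymptotic relative efficiency. For $d$-dimensional gaussian posteriors with covariances $\sigma^2_{info}/N$ and $\sigma^2_{iid}/m$, equal entropy means $m/N=(|\sigma^2_{iid}|/|\sigma^2_{info}|)^{1/d}$.

The main conclusion of Paninski (2005) is that this determinant ratio is at least 1 in smooth finite-dimensional models. Kujala (2016) gave rigorous almost sure versions, and Li and Zhao (2024) treated related greedy rules. Paninski also exhibited irregular models in which infomax is inconsistent. In those models it still gathers information at a linear rate, so they leave open whether it can lose by its own criterion.

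General guarantees for greedy selection come from submodularity (Nemhauser, Wolsey, & Fisher, 1978; Krause & Guestrin, 2005; Williams, Fisher, & Willsky, 2007). They concern the fraction of information collected and take forms such as $I_N\ge(1-e^{-N/m})J_m$. When $J_m$ grows like $\log m$, the resulting bound on equation 1.1 tends to zero. Chen, Hassani, Karbasi, and Krause (2015) compared infomax with the best adaptive policy in finite problems. Liu, Chong, and Scharf (2012) gave gaussian examples in which it is suboptimal at a fixed horizon. Our question concerns a single model as $N\to\infty$, and our examples must lose to i.i.d. sampling.

The closest constants we know of arise in min sum set cover. There the greedy approximation ratio for the $\ell_p$ norm of the cover times is $(p+1)^{1+1/p}$ (Feige, Lovász, & Tetali, 2004; Golovin, Gupta, Kumar, & Tangwongsan, 2008; Bansal, Batra, Farhadi, & Tetali, 2020). Its reciprocal is our formula continued to $\alpha=-p$.

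Section 2 states the bounds and their sharpness. Section 3 gives an elementary example, and section 4 describes the extremal models. The remaining proofs are in the appendix.

## 2 Results

Write $\Delta_N=I_{N+1}-I_N$. Our starting point is the standard greedy inequality of Nemhauser et al. (1978), which remains valid when the greedy side is adaptive.

**Lemma 1 (Greedy inequality).** *For all $N\ge0$ and $m\ge1$, we have $\Delta_N\ge(J_m-I_N)/m$. In particular, $I_N\to\infty$.*

Define the continuous increasing function

$$
\kappa(\alpha)=(1-\alpha)^{(1-\alpha)/\alpha},\qquad \kappa(0)=1/e,\quad\kappa(1)=1 .
$$

We say that $J$ *grows regularly with index* $\alpha\in[0,1)$ if $J_m=K(m+o(m))$ for a function $K$ that is eventually increasing, concave, and $C^1$, with $K'(tu)/K'(u)\to t^{\alpha-1}$ as $u\to\infty$ for every $t>0$. Examples are $J_m=\lambda\log m+c+o(1)$, with index 0, and $J_m\sim\lambda m^\alpha$ for $\alpha>0$.

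**Theorem 1 (Efficiency bound).** *The following hold for every model and every benchmark with $J_m\to\infty$.*

1. *With $\alpha=\limsup_m\log J_m/\log m$,*
$$\limsup_N\operatorname{eff}(N)\ge\kappa(\alpha)\ge1/e .$$
2. *If $J$ grows regularly with index $\alpha$, then $\liminf_N\operatorname{eff}(N)\ge\kappa(\alpha)$.*

Call a model *Lipschitz* if it satisfies, at every parameter value, the hypotheses of the consistency lemma of Paninski (2005):

- $\Theta$ is a compact metric space, and $p_0$ has full support.
- The log likelihood is Lipschitz in $\theta$, uniformly in $x$ and $y$.
- Any two parameter values are distinguished by some stimulus.
- The log likelihoods, indexed by $x$, form a compact set in the sup norm.

These conditions do not improve theorem 1 at all.

**Theorem 2 (Sharpness).** *Each of the following occurs in some Lipschitz model with an i.i.d. benchmark, however ties are broken.*

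1. *For any given $\alpha\in[0,1)$: $J$ grows regularly with index $\alpha$, and $\operatorname{eff}(N)\to\kappa(\alpha)$. Moreover, the benchmark is asymptotically optimal. For each $\eta>0$ and all large $N$, no strategy, adaptive or not, collects more than $J_{\lceil(1+\eta)N\rceil}$ in $N$ trials.*
2. *For any given $\eta>0$: $\Theta$ has finite box-counting dimension, $J_m=\lambda\log m+O(1)$ for some $\lambda>0$, and $\limsup_N\operatorname{eff}(N)\le1/e+\eta$.*
3. *$\liminf_N\operatorname{eff}(N)=0$.*

**Corollary 1.** *Among all models and benchmarks for which $J_m\to\infty$ and $\operatorname{eff}(N)$ converges, the smallest possible limit is $1/e$.*

The benchmarks in theorem 2 are built for the purpose. We can instead fix a familiar experiment and ask how much harm is done by offering infomax additional stimuli.

**Theorem 3 (Gaussian signals).** *Let $\theta_1,\theta_2,\dots$ be independent centered gaussians with variances $\lambda_i\sim\lambda i^{-1/\alpha}$, where $\lambda>0$ and $0<\alpha<1$. Let stimulus $0$ return $\theta+\xi$, where $\xi$ is a sequence of independent standard gaussians. Let the benchmark repeat this stimulus. For every stimulus set $X$ containing $0$, with arbitrary response laws for the other stimuli,*

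$$
\liminf_N\operatorname{eff}(N)\ge\kappa_G(\alpha)\equiv\frac1{1-\alpha}\left(\frac{\sin\pi\alpha}{\pi\alpha}\right)^{1/\alpha}.
$$

*For some countable $X$ containing $0$, we have $\operatorname{eff}(N)\to\kappa_G(\alpha)$.*

Brownian motion on $[0,1]$, observed in white noise, has $\lambda_i=\pi^{-2}(i-1/2)^{-2}$. Its worst case is therefore $\kappa_G(1/2)=8/\pi^2\approx0.81$, compared with $\kappa(1/2)=1/2$ for general models with the same growth. Since $X=\{0\}$ has efficiency 1, enlarging the stimulus set can permanently slow infomax down.

All these results concern information averaged over the prior. None contradicts the smooth theory, since each example lacks either differentiability or finite dimension.

## 3 Illustration: Two Detectors

Let $\theta$ be uniform on $[0,1]$. Stimulus 1 returns $\theta+U$, with $U$ uniform on $[0,1]$. Stimulus 2 returns $\theta$ plus an exponential delay of rate $\lambda$. The benchmark always uses stimulus 2.

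**Proposition 1.** *If $0<\lambda<2$, infomax uses stimulus 1 forever and $\operatorname{eff}(N)\to e^\gamma/\lambda$, where $\gamma$ is Euler's constant.*

Infomax is thus strictly less efficient than a constant design whenever $e^\gamma\approx1.781<\lambda<2$. The limit approaches $e^\gamma/2\approx0.89$ as $\lambda\uparrow2$.

**Proof.** Suppose the posterior is uniform on an interval of length $\ell\le1$, with distribution function $F$. The response to stimulus 1 has a trapezoidal density, and its noise has entropy zero. Its gain is therefore $2\ell\int_0^1u\log(1/u)\,du=\ell/2$.

The response to stimulus 2 is distributed as the first point of a Poisson process of intensity $\lambda1\{u>\theta\}$. Mutual information is at most the average divergence from any fixed reference law. Taking the Poisson process of intensity $\lambda F$ as reference bounds the gain by

$$
\lambda\int F(u)\log\frac1{F(u)}\,du=\frac{\lambda\ell}4<\frac\ell2 .
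$$

So stimulus 1 is chosen, and the next posterior is again uniform on an interval.

After $N$ trials that interval has length

$$
\min(\theta,1-U_1,\dots,1-U_N)+\min(1-\theta,U_1,\dots,U_N),
$$

whose mean is $2/(N+2)$. Hence $\Delta_N=1/(N+2)$ and $I_N=\log N+\gamma-1+o(1)$.

For the benchmark, the smallest response is sufficient. It equals $\theta$ plus an exponential variable of rate $\lambda m$. Its entropy tends to 0, and its entropy given $\theta$ is $1-\log(\lambda m)$. Thus $J_m=\log(\lambda m)-1+o(1)$, and the claim follows. $\square$

## 4 Negative Examples

**4.1 Population Model.** Consider a sequence of binary neurons, each reporting weakly on its own feature. A stimulus can amplify one neuron at the cost of silencing all later ones. We make amplification slightly more informative in the short run. Infomax then learns the features one at a time, whereas passive sampling learns them in parallel. This triangular pattern is familiar from tight examples for greedy covering. The work lies in realizing it with noisy responses, which never determine any feature exactly.

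Let $\theta_j$ be independent and uniform on $\{1,\dots,M_j\}$, and put $k_j=\log M_j$. The index $j$ runs over the integers from some $j_0\ge1$. Define

$$
\psi(\sigma)=\tfrac12\big[(1+\sigma)\log(1+\sigma)+(1-\sigma)\log(1-\sigma)\big]=\sum_{r\ge1}\frac{\sigma^{2r}}{2r(2r-1)} .
$$

Then $\sigma^2/2\le\psi(\sigma)\le\sigma^2$, and $\psi(b\sigma)\le b^2\psi(\sigma)$ for $|b|\le1$. Choose positive numbers $\epsilon_j,c_j,b_j$ with

$$
\epsilon_j+c_{j+1}\le(1-b_j^2)c_j,\qquad c_j\le\tfrac18,\qquad\sum_j\sqrt{c_j}<\infty,\qquad b_j>\frac1{M_j}. \tag{4.1}
$$

A stimulus consists of a level $L\in\{j_0,j_0+1,\dots,\infty\}$ and maps $s_j:\{1,\dots,M_j\}\to\{\pm1\}$. The response is a sequence of independent signs $y_j$ with means $\sigma_js_j(\theta_j)$. The amplitudes $\sigma_j\in[0,1/2]$ are given by

$$
\psi(\sigma_j)=\begin{cases}\epsilon_j&j<L,\\ c_j&j=L,\\0&j>L.\end{cases}
$$

The i.i.d. benchmark takes $L=\infty$ and draws all values $s_j(a)$ as independent fair signs.

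The model is Lipschitz for the metric $\sum_j\sqrt{c_j}\,1\{\theta_j\ne\theta_j'\}$. Indeed, its log likelihood relative to fair signs is the uniformly convergent series $\sum_j\log(1+\sigma_jy_js_j(\theta_j))$. This depends continuously, in the sup norm, on the stimulus, which ranges over a compact product space. Stimuli with $L=\infty$ distinguish any two parameters.

In the next lemma $C$ is an absolute constant, and

$$
w_j=\frac{(k_j-3k_j^{3/4})_+}{c_j},\qquad W_n=\sum_{j\le n}w_j,\qquad q_j=\frac{C}{b_j\sqrt{k_j}} .
$$

**Lemma 2 (Information in the population model).** *For every $n\ge j_0$, any strategy collects at most $\sum_{j\le n}k_j+Nc_{n+1}$ in $N$ trials. For infomax and $N<W_n$,*

$$
I_N\le\sum_{j\le n}k_j+Nc_{n+1}\frac{\sum_{j\le n}q_jw_j}{W_n-N}. \tag{4.2}
$$

*For the benchmark, $J_m=\sum_jJ_{m,j}$, where $J_{m,j}$ is the information about $\theta_j$. With $z_j=\min(k_j,m\epsilon_j)$,*

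$$
z_j-C(1+\sqrt{z_j})\le J_{m,j}\le z_j,\qquad k_j-J_{m,j}\le e^{k_j/2-m\epsilon_j/8}. \tag{4.3}
$$

The three parts of theorem 2 follow from three choices of the parameters, made in section A.3.

**4.2 White Noise Model.** In the setting of theorem 3, let $D(r)$ be the distortion-rate function of $\theta$. It is the least mean squared error of an estimate carrying at most $r$ nats about $\theta$. To make stimulus 0 look unattractive, the additional stimuli should reduce the posterior variance as much as possible per nat. They will reveal the following bits.

**Lemma 3 (Embedded code).** *There are independent fair bits $B_1,B_2,\dots$, all functions of $\theta$, with the following property. Let $V_n=\sum_i\operatorname{Var}(\theta_i|B_1,\dots,B_n)$ and $d_n=D(n\log2)$. Then $\limsup_nV_n/d_n\le1$ almost surely, and $Q=\sup_{n\ge0}V_n/d_n$ has finite mean.*

This combines the ideas of successive refinement (Equitz & Cover, 1991) and sharp gaussian quantization (Luschgy & Pagès, 2004). We prove the form we need in section A.4.

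For a binary word $v$ of length $n$, let $V(v)>0$ be the value of $V_n$ when the bits begin with $v$. Put

$$
g(v)=\left(1+\frac1{n+1}\right)\frac{V(v)}2,\qquad\ell(v)=\left\lceil\frac{g(v)}{\log2}\right\rceil .
$$

Call the empty word *admissible*, and recursively call admissible every extension of an admissible $v$ by exactly $\ell(v)$ bits.

Let $X$ consist of stimulus 0 and one stimulus for each admissible word. Stimulus $v$ returns a string of $\ell(v)$ bits with probability $g(v)/(\ell(v)\log2)$, and a blank otherwise. If the bits of $\theta$ begin with $v$, the string consists of the next $\ell(v)$ of them. If not, it consists of fresh fair bits. Section A.5 shows that infomax never uses stimulus 0 in this model and has limiting efficiency $\kappa_G(\alpha)$.

## 5 Directions

We have found the worst-case asymptotic efficiency of infomax over all models, for each growth exponent, and for gaussian signals in white noise. Two narrower problems remain open.

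**5.1 Few Stimuli.** Our extremal models have infinitely many stimuli. With two stimuli, theorem 1 and proposition 1 place the infimum of the limiting efficiency between $1/e$ and $e^\gamma/2$. We do not know its value.

**5.2 Linear Stimuli.** The additional stimuli of section 4.2 are highly nonlinear. If all stimuli are linear measurements with gaussian noise, the lower bound of theorem 3 still applies, but we have not shown that it is attained.

## Appendix A: Proofs

For $0\le\alpha<1$, put $\rho_\alpha=(1-\alpha)^{-1/\alpha}$, with $\rho_0=e$. Then

$$
\int_1^{\rho_\alpha}s^{\alpha-1}ds=\frac1{1-\alpha}=\rho_\alpha\kappa(\alpha). \tag{A.1}
$$

If $K$ is as in the definition of regular growth, dominated convergence gives

$$
\frac{K(tu)-K(u)}{uK'(u)}\to\int_1^ts^{\alpha-1}ds . \tag{A.2}
$$

An additive error $o(uK'(u))$ in $K(u)$ is therefore equivalent to a factor $1+o(1)$ in $u$.

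**A.1 Lemma 1 and Theorem 1.** Let $h$ be the infomax history after $N$ trials. Let $y'_1,\dots,y'_m$ be fresh responses to the benchmark stimuli $x'$. These responses are independent given $(\theta,h,x')$, so

$$
J_m\le I_N+I(\theta;y'|h,x')\le I_N+\sum_{i\le m}I(\theta;y'_i|h,x')\le I_N+m\Delta_N .
$$

If $I_N$ were bounded, a large $m$ would bound $\Delta_N$ away from zero, a contradiction. This proves lemma 1. Taking $N=0$ also shows that $\alpha\le1$ in part 1 of the theorem.

*Part 1.* Suppose $\limsup\operatorname{eff}(N)<c<\kappa(\alpha)$. If $\alpha=0$, put $\beta=0$. Otherwise choose $\beta\in(0,\alpha)$ with $c<\kappa(\beta)$. Write $\rho=\rho_\beta$.

For large $n$, the integer $m=\lfloor c\rho n\rfloor$ exceeds $m_{\lceil\rho n\rceil}$, so $J_m>I_{\lceil\rho n\rceil}$. Lemma 1 gives

$$
\Delta_n\ge\frac1{c\rho n}\sum_{n\le i<\rho n}\Delta_i .
$$

Multiply by $n^{-\beta}$ and sum over $A\le n\le B$. For $\rho A\le i\le B$, the coefficient of $\Delta_i$ on the right is

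$$
\frac1{c\rho}\sum_{i/\rho<n\le i}n^{-1-\beta}\sim\frac{\kappa(\beta)}c\,i^{-\beta},
$$

by equation A.1. Thus for some $\eta>0$, some fixed large $A$, and every $B$,

$$
\sum_{A\le i\le B}i^{-\beta}\Delta_i\ge(1+\eta)\sum_{\rho A\le i\le B}i^{-\beta}\Delta_i .
$$

It follows that $\sum_ii^{-\beta}\Delta_i<\infty$, and hence $I_N=O(N^\beta)$.

If $\beta=0$, this contradicts lemma 1. If $\beta>0$, choose $n\in[m,2m)$ with $\Delta_n$ smallest. Then $J_m\le I_n+m\Delta_n\le2I_{2m}=O(m^\beta)$, contradicting $\beta<\alpha$.

*Part 2.* For large $N$ put $u_N=K^{-1}(I_N)$. Then $u_N\to\infty$ and $m_N\sim u_N$. Apply concavity and then lemma 1 with $m=\lceil\rho_\alpha u_N\rceil$:

$$
u_{N+1}-u_N\ge\frac{\Delta_N}{K'(u_N)}\ge\frac{J_m-K(u_N)}{mK'(u_N)}\to\kappa(\alpha).
$$

The limit follows from equations A.1 and A.2. Summing over $N$ completes the proof. $\square$

**A.2 Lemma 2.** Under any strategy, the posterior is a product of laws $\mu_j$. The gain of a stimulus is

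$$
\sum_j\big[\psi(\sigma_j)-\psi(\sigma_j\bar s_j)\big],\qquad\bar s_j=\sum_a\mu_j(a)s_j(a).
$$

Summed over trials, the $j$th term has expectation at most $k_j$, the initial entropy of $\theta_j$. By equation 4.1, the terms with $j>n$ total at most $c_{n+1}$ on each trial, and they vanish unless $L>n$. The information after $N$ trials is therefore at most

$$
\sum_{j\le n}k_j+Nc_{n+1}\,P(\text{one of the first $N$ trials has }L>n). \tag{A.3}
$$

This proves the first assertion.

For a fixed neuron $j$, let $\Lambda(a)$ be the product over past trials of $1+\sigma_jy_js_j(a)$. Let $\bar\Lambda$ be its average over $a$, so that $\mu_j(a)=\Lambda(a)/(M_j\bar\Lambda)$. Given $\theta$ and the past, the next increment of $\log\Lambda(\theta_j)$ has mean $\psi(\sigma_j)$ and variance at most $4\sigma_j^2\le8\psi(\sigma_j)$.

*Infomax visits the levels in order.* Let $T_j$ be the first time at which $\mu_j$ has an atom of mass at least $b_j$. Before that time we can achieve $|\bar s_j|<b_j$, by assigning the signs one at a time, each opposite to the running sum.

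Take any stimulus with $L>j$. Its neurons from $j$ onward gain at most $\epsilon_j+c_{j+1}\le(1-b_j^2)c_j$. Now change $L$ to $j$ and use the balanced $s_j$. Neuron $j$ gains more than $(1-b_j^2)c_j$, and the earlier neurons are unaffected. Hence infomax has $L\le j$ on trials $1,\dots,T_j$.

*Each level takes a long time.* Let $S_j$ count the trials up to $T_j$ with $L=j$, and let $A_j=\{T_j<\infty,\ S_j\le w_j\}$. We claim that $P(A_j)\le q_j$. The argument is a version of the strong converse for channels with feedback.

If $w_j=0$, then $A_j$ is empty because $b_j>1/M_j$. If $b_j<k_j^{-1/2}$, the claim is trivial. Otherwise, Kolmogorov's maximal inequality shows that, outside an event of probability $8k_j^{-1/2}$,

$$
\log\Lambda(\theta_j)\le k_j-2k_j^{3/4}
$$

throughout the first $\lfloor w_j\rfloor$ of the counted trials. Also, $1/\bar\Lambda$ is a martingale of mean 1 under the marginal law of the data. So $\log\bar\Lambda\ge-k_j^{3/4}$ at all times, outside an event of probability $\exp(-k_j^{3/4})<k_j^{-1/2}$.

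On $A_j$, outside these two events, the posterior at time $T_j$ satisfies

$$
\mu_j(\theta_j)\le\exp(-k_j^{3/4})<b_j .
$$

However, $A_j$ is determined by the data up to $T_j$. Given those data, $\mu_j(\theta_j)\ge b_j$ with probability at least $b_j$. Thus $b_jP(A_j)\le9k_j^{-1/2}$, proving the claim.

If one of the first $N$ trials has $L>n$, then $T_j<N$ for all $j\le n$, and $\sum_{j\le n}S_j\le N$. This forces $\sum_{j\le n}w_j1_{A_j}\ge W_n-N$. Markov's inequality and expression A.3 now give equation 4.2.

*The benchmark.* Different neurons form independent experiments, so their informations add, and $J_{m,j}\le z_j$. For the lower bounds we use the usual random coding argument. Condition on $\theta_j$, the responses, and the signs $s_j(\theta_j)$. Then $\Lambda(a)$ has mean 1 for every $a\ne\theta_j$. By Jensen's inequality,

$$
J_{m,j}=E\log\frac{\Lambda(\theta_j)}{\bar\Lambda}\ge-E\log\left(\frac1{M_j}+\frac1{\Lambda(\theta_j)}\right). \tag{A.4}
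$$

The right side is at least

$$
E\min(k_j,\log\Lambda(\theta_j))-\log2\ge z_j-\sqrt{8m\epsilon_j}-\log2 .
$$

This gives the first lower bound for $m\le\lceil k_j/\epsilon_j\rceil$, and monotonicity in $m$ extends it to all $m$.

Finally, equation A.4 and $\log(1+u)\le\sqrt u$ give $k_j-J_{m,j}\le\sqrt{M_j}\,E\Lambda(\theta_j)^{-1/2}$. Each trial contributes to this expectation a factor

$$
\tfrac12\big(\sqrt{1+\sigma_j}+\sqrt{1-\sigma_j}\big)\le1-\sigma_j^2/8\le e^{-\epsilon_j/8}. \qquad\square
$$

**A.3 Theorem 2.** In each part we choose times $t_j$ and set $\epsilon_j=k_j/t_j$ and $R_j=\sum_{i\ge j}\epsilon_i$. If $t_n\le m<t_{n+1}$, then

$$
\sum_jz_j=\sum_{j\le n}k_j+mR_{n+1}. \tag{A.5}
$$

In parts 1 and 3 we take $c_j=(1+1/j)R_j$ and $b_j=1/(j+1)$. Then

$$
\epsilon_j+c_{j+1}\le\frac{j+2}{j+1}R_j=(1-b_j^2)c_j .
$$

The other conditions in equation 4.1 hold for the choices below once $j_0$ is large.

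*Part 1.* Let

$$
K(t)=\int_1^tu^{\alpha-1}(\log u)^7du,\qquad t_j=e^{\sqrt j},\qquad M_j=\big\lceil e^{K(t_j)-K(t_{j-1})}\big\rceil .
$$

Write $a(t)=tK'(t)$, so that $a(t_n)=n^{7/2}t_n^\alpha$. Since $t_j/t_{j-1}\to1$,

$$
k_j\sim K'(t_j)(t_j-t_{j-1})\sim\tfrac12j^3t_j^\alpha,\qquad c_j\sim R_j\sim\int_{t_j}^\infty\frac{K'(u)}u\,du\sim\frac{K'(t_j)}{1-\alpha}.
$$

Consequently $q_j\to0$, $W_n\sim(1-\alpha)t_n$, and $\sum_{j\le n}k_j=K(t_n)+O(n)$.

Fix $\eta>0$ and choose $n$ with $W_n\sim(1+\eta)N$. In equation 4.2, $Nc_{n+1}=O(a(t_n))$ and the fraction tends to zero. So $I_N\le K(t_n)+o(a(t_n))$. As $\eta$ is arbitrary,

$$
I_N\le K\left(\frac{(1+o(1))N}{1-\alpha}\right). \tag{A.6}
$$

For the benchmark, take $n$ as in equation A.5. Every $z_j$ is $O(k_n)$. The errors in equation 4.3 for $j\le2n$ therefore total $O(n\sqrt{k_n})=o(a(m))$. Those for $j>2n$ total at most $mR_{2n}=o(a(m))$. By equations A.1, A.2, and A.5,

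$$
J_m=K(m)+\frac{1+o(1)}{1-\alpha}\,a(m)=K\big((1+o(1))\rho_\alpha m\big). \tag{A.7}
$$

Thus $J$ grows regularly with index $\alpha$. Equations A.6 and A.7 give

$$
\limsup_N\operatorname{eff}(N)\le\frac1{(1-\alpha)\rho_\alpha}=\kappa(\alpha),
$$

and theorem 1 gives the matching lower limit.

Finally, apply the first assertion of lemma 2 with $t_n\le N<t_{n+1}$. Since $c_{n+1}\sim R_{n+1}$, every strategy collects at most $K((1+o(1))\rho_\alpha N)$. By equation A.7, the benchmark is asymptotically optimal.

*Part 2.* Fix a small $\delta>0$. Take $j_0=1$ and

$$
k_j=k,\qquad t_j=t_0e^{\delta j},\qquad c_j=(1+\delta)R_j,\qquad b_j^2=\frac{\delta(1-e^{-\delta})}{1+\delta}.
$$

Here $R_j=\epsilon_j/(1-e^{-\delta})$, so the first condition in equation 4.1 holds with equality. Choose $k$ large in terms of $\delta$, and then $t_0$ large, so that the other conditions hold. The box-counting dimension of $\Theta$ is $2k/\delta$. Put $K(t)=(k/\delta)\log(t/t_0)$. In what follows, implied constants are absolute, and $N$ and $m$ are large.

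For large $k$ we have $q_j\le\delta^2$ and $w_j=(1+O(\delta))(t_j-t_{j-1})$. The least $n$ with $W_n\ge(1+\delta)N$ has $t_n=(1+O(\delta))N$. In equation 4.2, $Nc_{n+1}=O(k/\delta)$ and the fraction is $O(\delta)$. Hence $I_N\le K(N)+O(k)$.

The sum in equation A.5 is $K(m)+k/\delta+O(k)$. We bound the errors $z_j-J_{m,j}$ in three ranges.

- For $t_j>m/\delta$, the $z_j$ themselves total $O(k)$.
- For $m/8<t_j\le m/\delta$, there are $O(\delta^{-1}\log(1/\delta))$ errors, each $O(\sqrt k)$.
- For $t_j\le m/8$, the last bound in equation 4.3 is at most $e^{-km/(16t_j)}\le16t_j/(km)$. These errors total $O(1/(k\delta))$.

For large $k$, all three totals are $O(k)$. So $J_m=K(m)+k/\delta+O(k)$. Comparison with the bound on $I_N$ gives $\log(m_N/N)\le-1+O(\delta)$, and a small $\delta$ proves the claim.

*Part 3.* Take $M_j=\lceil e^{j^3}\rceil$. For each power of two $r$, let $t_j=e^r$ for $r/2<j\le r$. Again $q_j\to0$.

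Fix $\eta\in(0,1/4)$, put $n=\lfloor(1-\eta)r\rfloor$, and let $r\to\infty$. Uniformly over $r/2<j\le n+1$, we have $c_j\sim e^{-r}(r^4-j^4)/4$. Earlier indices contribute $O(re^{r/2})$ to $W_n$, because $w_j\le t_j$. Therefore

$$
W_n\sim\omega(\eta)e^r,\qquad\omega(\eta)=\int_{1/2}^{1-\eta}\frac{4u^3}{1-u^4}\,du .
$$

At $N=\lfloor W_n/2\rfloor$, equation 4.2 gives $I_N\le((1-\eta)^4+o(1))r^4/4$. At $m=\lceil e^r\rceil$, equation 4.3 gives $J_m\ge(1-o(1))r^4/4$. Hence $\liminf\operatorname{eff}(N)\le2/\omega(\eta)$, which tends to zero with $\eta$. $\square$

**A.4 Lemma 3.** The reverse water-filling formula (Cover & Thomas, 1991) gives $D$ parametrically:

$$
r=\tfrac12\sum_i\log_+(t\lambda_i)\sim\frac{(\lambda t)^\alpha}{2\alpha},\qquad D(r)=\sum_i\min(\lambda_i,1/t)\sim\frac{(\lambda t)^\alpha}{(1-\alpha)t}. \tag{A.8}
$$

The lemma is invariant under scaling, so take $\lambda=1$. Then $D(r)\sim(2\alpha r)^{1-1/\alpha}/(1-\alpha)$.

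We use the covering theorem of Rogers (1963). In dimension $\nu\ge9$, a ball of radius $R>1$ can be covered by $O(\nu^{5/2}R^\nu)$ unit balls, with an absolute implied constant. Other constants may now depend on the variances and on $\eta$.

*Nested partitions.* Put $\nu_j=j^5$ and $r_j^2=\nu_j^{1-1/\alpha}$. Block $l$ consists of the coordinates $\nu_l<i\le\nu_{l+1}$, and $\Sigma_l$ denotes its total variance. Let $F(\theta)$ be the least $j\ge2$ such that:

- the first $\nu_j$ coordinates have norm at most $j$; and
- each block $l\ge j$ has squared norm at most $(1+1/l)\Sigma_l$.

Block $l$ has about $5l^4$ coordinates of comparable variance. Gaussian and chi-square tail bounds therefore give $P(F>j)\le Ce^{-cj^2}$.

We construct nested finite partitions $\mathcal P_j$. One cell of $\mathcal P_j$ is $\{F>j\}$. Every other cell will project, in the first $\nu_j$ coordinates, into a ball of radius $r_j$. To subdivide $\{F=j\}$ at stage $j$, cover a ball of radius $j$. This takes $\exp O(\nu_j\log j)$ cells.

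Next consider a cell of $\mathcal P_l$ inside $\{F\le l\}$. In the first $\nu_{l+1}$ coordinates, it projects into a ball of squared radius $r_l^2+(1+1/l)\Sigma_l$. With $\delta_l=\nu_{l+1}/\nu_l-1$, we have $\Sigma_l\sim\delta_lr_l^2$, and so

$$
\log\frac{r_l^2+(1+1/l)\Sigma_l}{r_{l+1}^2}\sim\frac{\delta_l}\alpha .
$$

By Rogers's theorem, the cell needs at most $\exp\{(1+o(1))(\nu_{l+1}-\nu_l)/(2\alpha)\}$ children.

Call a cell of $\mathcal P_j$ *good* if it lies in $\{F\le\sqrt j\}$. Multiplying the counts shows that there are at most $\exp\{(1+o(1))\nu_j/(2\alpha)\}$ good cells.

*Conversion to bits.* Assign to the cells nested subintervals of $[0,1]$, with lengths equal to their probabilities. For almost every $\theta$, the cells containing $\theta$ decrease to the null set $\{\theta\}$. Their intervals therefore shrink to a point $U(\theta)$, and $U$ is uniform. Let $B_1,B_2,\dots$ be its binary digits.

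Fix a small $\eta>0$. Given $n$, choose $j$ with $\nu_j\sim(1-\eta)2\alpha n\log2$. For large $n$ there are at most $2^{(1-\eta/2)n}$ good cells. Let $A$ be the event that the dyadic interval specified by $B_1,\dots,B_n$ is not contained in the interval of a good cell. Counting endpoints gives

$$
P(A)\le P(F>\sqrt j)+2\cdot2^{-\eta n/2}\le Ce^{-cn^{1/5}} .
$$

Hence $E(V_n1_A)\le(E\|\theta\|^4P(A))^{1/2}$ decays faster than every power of $n$.

Off $A$, we have $V_n\le r_j^2+E(S|B_1,\dots,B_n)$, where $S=\sum_{i>\nu_j}\theta_i^2$. Here

$$
r_j^2+ES\sim\frac{r_j^2}{1-\alpha}\sim(1-\eta)^{1-1/\alpha}d_n .
$$

Each variance in $S$ is $O(ES/\nu_j)$. Bernstein's inequality therefore makes $E(S-(1+\eta)ES)_+$ exponentially small in $n$. By Jensen's inequality, the same holds with $S$ replaced by its conditional expectation.

Since $d_n$ decays polynomially and $\eta$ is arbitrary, we conclude that

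$$
\sum_nE(V_n/d_n-1-\zeta)_+<\infty\qquad\text{for every }\zeta>0 .
$$

Both assertions of the lemma follow. $\square$

**A.5 Theorem 3.** Put $K(u)=(\lambda u/(1-\alpha))^\alpha/(2\alpha)$. Equation A.8 and the gaussian information formula give

$$
\tfrac12D(K(u))\sim K'(u),\qquad J_m=\tfrac12\sum_i\log(1+m\lambda_i)\sim\frac{\pi(\lambda m)^\alpha}{2\sin\pi\alpha}=K\left(\frac m{\kappa_G(\alpha)}\right). \tag{A.9}
$$

It suffices to show that $I_N\ge(1-o(1))K(N)$ for every $X$, and that $I_N\le(1+o(1))K(N)$ in the model of section 4.2.

Guo, Shamai, and Verdú (2005) proved that, for any square integrable input, the derivative in $s$ of $I(\theta;\sqrt s\,\theta+\xi)$ is half the minimum mean squared error. That error is nonincreasing in $s$. For $y=\theta+\xi$, it follows that

$$
\tfrac12E\|\theta-E(\theta|y)\|^2\le I(\theta;y)\le\tfrac12E\|\theta-E\theta\|^2 . \tag{A.10}
$$

These inequalities pass from finite vectors to sequences by truncation.

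*Lower bound.* Let $h$ be the history after $N$ trials, and let $y$ be a fresh response to stimulus 0. The pair $(h,y)$ carries at most $I_N+J_1$ nats about $\theta$. Applying equation A.10 to the posterior gives

$$
\Delta_N\ge I(\theta;y|h)\ge\tfrac12E\|\theta-E(\theta|h,y)\|^2\ge\tfrac12D(I_N+J_1).
$$

With $u_N=K^{-1}(I_N)$, concavity and equation A.9 give $u_{N+1}-u_N\ge1-o(1)$. Thus $I_N\ge(1-o(1))K(N)$.

*The choices of infomax in section 4.2.* Suppose the posterior is the prior conditioned on the bits beginning with an admissible word $v$. Stimulus $v$ has gain $g(v)$. Every other stimulus gains strictly less:

- Stimulus 0 gains at most $V(v)/2$, by equation A.10.
- A proper extension $w$ of $v$ gains at most $P(w|v)g(w)$, as we see by taking its fair-bit response as the reference law. The law of total variance gives $P(w|v)V(w)\le V(v)$, so this is less than $g(v)$.
- Any other word gains nothing. It either is incompatible with $v$ or reveals only known bits.

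By induction, infomax always presents its current word, and the posterior keeps this form. If $Z_N$ is the length of the word after $N$ trials, then $I_N=(\log2)EZ_N$.

*Upper bound.* Condition on $\theta$. At length $z$, the expected increment of $Z$ is at most $Qd_z/\log2$. Every jump is at most $1+Qd_0/\log2$. Splitting at the first passage of level $n$, and using that $d_z$ decreases, we obtain

$$
E(Z_N|\theta)\le n+1+CQ+CQNd_n\,P(Z_N\ge n|\theta). \tag{A.11}
$$

Fix $\eta>0$ and take $n=\lceil K((1+\eta)N)/\log2\rceil$. Then $Nd_n=O(n)$.

By lemma 3, for almost every $\theta$, all jumps from sufficiently large lengths $z$ have size 1. They occur with probability at most $(1+\eta/2)d_z/(2\log2)$ per trial. The time needed to reach $n$ therefore stochastically dominates a sum of independent geometric variables. By equation A.9, the mean of this sum is asymptotic to

$$
\frac1{1+\eta/2}\int_0^{n\log2}\frac{2\,dr}{D(r)}\sim\frac{1+\eta}{1+\eta/2}\,N,
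$$

and its variance is $O(N^2/n)$. Chebyshev's inequality gives $P(Z_N\ge n|\theta)\to0$.

Since $EQ<\infty$, dominated convergence in equation A.11 yields $EZ_N\le(1+o(1))n$. Letting $\eta\downarrow0$ gives $I_N\le(1+o(1))K(N)$. $\square$
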